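# Counting Tropically Separable Labelings via Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

In 1965, Cover showed that the number of linearly separable dichotomies of $n$ points is the same for every configuration in general position. We ask whether such a law holds for tropical support vector machines, which distribute the $d$ sectors of one tropical hyperplane among $K$ classes. We prove that it does: exactly $K\sum_{s<d}\binom{n-1}{s}(K-1)^s$ labelings are separable. When some coordinates equal $-\infty$, the number is the Poincaré polynomial of a transversal matroid evaluated at $K-1$, a $K$-class version of Zaslavsky's formula. Both counts come from one identity. Under uniformly random labels, the least separating apex has the same law as the least price vector of a transportation problem with independent random capacities. Finally, we show that tropical classifiers give extremal classes for the multi-class Sauer inequality, and we count the tropical Tverberg partitions of any number of generic points exactly.

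## 1 Introduction

The expressive power of a classifier can be measured by the number of labelings it realizes on a data set. For binary linear classifiers, this number is given by the formulas of Cover [5] and Zaslavsky [20].

**Motivation: Beyond Two Classes.** A tropical hyperplane has $d$ sectors, so it can separate many classes at once. How many labelings does it separate, and does the answer depend on where the points lie? Counting the cells of parameter space does not settle this. One labeling can arise from many cells, under different assignments of sectors to classes.

**Previous Work on Tropical Counting.** Tropical SVMs are due to Gärtner and Jaggi [10]. Allamigeon, Boïté, Gaubert and Molfessis [2] characterized separability by the spectral radius of a Shapley operator, the second largest of the class projections. For two classes, Yoshida et al. [19] found the VC dimension, and Brandenburg, Loho and Montúfar [3] studied the parameter space of tropical rational classifiers. The binary count follows from the classical one by dequantization, and we do not regard it as new.

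The number of cells of a generic tropical arrangement, and the possible numbers of points per sector, do not depend on the configuration [8, 9, 17]. The closest result about labelings is due to Gaubert and Meunier [11], who proved the tropical form of Sierksma's lower bound on the number of Tverberg partitions. We know of no earlier exact count of separable labelings for $K\ge3$.

**From Games to Transportation.** Separability is a mean-payoff game [2], in which each sector may hold points of only one class. In a transportation problem, each sector may hold only a given number of points. We show that random constraints of these two kinds have the same least solution in distribution.

**Contributions.**

1. We prove this transport principle for the operator of [2], and for every lower order statistic of the class projections.
2. We derive $K$-class versions of Cover's and Zaslavsky's formulas, the first through a bijection computable in polynomial time.
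3. We find the Daniely–Shalev-Shwartz dimension of tropical polynomial classifiers, and obtain classes that meet the Sauer inequality of [13] with equality.
4. We extend the bound of [11] to every number of points, with equality in general position.

Section 2 fixes notation and Section 3 states the main theorem. Section 4 gives the algorithms behind it. Sections 5 and 6 treat tropical polynomials and classical convexity, and Section 7 lists open questions. The proofs are in the appendices.

## 2 Tropical Geometry Preliminaries

**Data and Sectors.** Let $\mathbb T=\mathbb R\cup\{-\infty\}$ and $n\ge1$. The data are points $x_1,\dots,x_n\in\mathbb T^d$, each with at least one finite coordinate. They are *finite* if they lie in $\mathbb R^d$. An *apex* $a\in\mathbb R^d$ defines the closed sectors
$$S_i(a)=\{x: x_i-a_i\ge x_h-a_h\text{ for all }h\},\qquad i\in[d].$$

**General Position.** The data are in *general position* if, for every apex $a$, the bipartite graph joining point $j$ to sector $i$ when $x_j\in S_i(a)$ is a forest. A cycle $i_0,j_1,i_1,\dots,j_s,i_s=i_0$ forces
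$$\sum_{t=1}^s\big(x_{j_ti_t}-x_{j_ti_{t-1}}\big)=0. \tag{1}$$
General position therefore holds whenever the finite entries are linearly independent over $\mathbb Q$.

**Supports and Assignments.** The *support* is the bipartite graph $H=\{(j,i):x_{ji}>-\infty\}$. An *assignment with capacities* $L_1,\dots,L_d$ sends each point to one of its neighbors in $H$, with at most $L_i$ points sent to $i$.

For $J\subseteq[n]$, let $r(J)$ be the largest size of a matching in $H$ whose points lie in $J$. This is the rank function of the transversal matroid of $H$. Its *Poincaré polynomial* is
$$\pi_H(t)=\sum_{J\subseteq[n]}(-1)^{|J|}(-t)^{r(J)}.$$

**Classification Operators.** Given a labeling $y\in[K]^n$, the projection onto class $k$ is
$$T^k(a)_i=\max_{j:\,y_j=k}\Big(x_{ji}-\max_h(x_{jh}-a_h)\Big).$$
Classes may be empty, with $\max\emptyset=-\infty$. For $1\le\ell<K$, let $T_\ell(a)_i$ be the $(\ell+1)$-th largest of $T^1(a)_i,\dots,T^K(a)_i$. We use the spectral radius in its Collatz–Wielandt form,
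$$\rho(T)=\inf\{\lambda:T(a)\le\lambda+a\text{ for some }a\in\mathbb R^d\}.$$

We have $T^k(a)_i\le a_i$, with equality exactly when class $k$ meets $S_i(a)$. Hence $\rho(T_\ell)<0$ if and only if some apex has at most $\ell$ classes in each sector. We then call $y$ *$\ell$-separable*. The operator $T_1$ is that of [2], and $1$-separable means *separable* in their sense. For larger $\ell$, each sector predicts a list of $\ell$ labels.

## 3 Transport Framework for Tropical SVMs

**Rules and Least Apices.** A *rule* specifies, for each sector, a nonempty family of *admissible* subsets of $[n]$, closed under taking subsets. An apex is *feasible* if the set of points in each sector is admissible for that sector. We compare two rules:

- The *label rule* admits $J$ when $|y(J)|\le\ell$.
- The *capacity rule* admits $J$ in sector $i$ when $|J|\le L_i$.

A *floor* is a vector $b\in\mathbb R^d$ such that $b,x_1,\dots,x_n$ are in general position. The *least apex* of a rule is the coordinatewise infimum of its feasible apices $a>b$, or $+\infty$ if there are none. Adding a constant to $a$ does not change its sectors, so the least apex is finite exactly when a feasible apex exists.

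Data in general position always have a floor. Let $R$ bound the difference between any two finite coordinates of a data point, and set
$$b_i=i\,(dR+1). \tag{2}$$
A cycle through $b$ would give sectors $i\ne h$ with $|b_i-b_h|=|a_i-a_h|\le(d-1)R$, which is impossible.

**Random Capacities.** Cut a word over $[K]$ into *blocks* by repeatedly removing its longest prefix with at most $\ell$ distinct letters. For $\ell=1$, the blocks are the runs. Let $L$ be the length of the first block of an infinite uniformly random word. It is a sum of independent geometric waiting times, so
$$\mathbb E\,\zeta^L=\prod_{s=1}^{\ell}\frac{(K-s)\zeta}{K-s\zeta}. \tag{3}$$

**Main Theorem: Exact Counting.**

**Theorem 1** (Counting Separable Labelings)**.** *Let the data be in general position and let $1\le\ell<K$. Let $y$ be uniform in $[K]^n$, and let $L_1,\dots,L_d$ be independent copies of $L$. Then:*

*(1) Transport Principle: For every floor, the least apices of the label rule and of the capacity rule have the same distribution. In particular,*
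$$\Pr[\rho(T_\ell)<0]=\Pr[H\text{ has an assignment with capacities }L_1,\dots,L_d].$$

*(2) Finite Data: For finite data, this probability is $\Pr[L_1+\dots+L_d\ge n]$. There is a bijection, computable in $O(n^2d^2)$ arithmetic operations, from the words of length $n$ with at most $d$ blocks onto the $\ell$-separable labelings. The number of separable labelings is*
$$K\sum_{s=0}^{d-1}\binom{n-1}{s}(K-1)^s. \tag{4}$$

*(3) Arbitrary Support: For data with support $H$, the number of separable labelings is $\pi_H(K-1)$.*

*Without general position, these numbers of labelings are upper bounds.*

*Proof Sketch.* At the least apex, the points, the floor and the sectors form a tree rooted at the floor. This tree is characterized by one condition per sector: its children are admissible, but its children together with its parent are not. Reveal the labels from the root downwards. By symmetry among the labels, these conditions are independent, and they have the same probabilities under both rules. The counts then reduce to questions about words and matchings. Appendix A gives the details.

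**Benefits of the Transport Approach.** The theorem holds for each individual configuration, with no assumption on how it was sampled. For finite data, fixed $K$ and $d\to\infty$, the law of large numbers places the storage capacity at $\mathbb EL=\sum_{s=1}^\ell K/(K-s)$ points per sector.

**Limitations.** The count is no longer invariant if class sizes are prescribed. For four generic points in $\mathbb R^3$ and $K=2$, the one inseparable partition has sizes $1+3$ or $2+2$, depending on the configuration. The theorem also concerns only the sign of $\rho$, and gives no information on the size of the margin.

## 4 Algorithms

**Potentials and Trees.** Fix a rule and a floor, and write $x_0=b$. A *potential* for the points $0,\dots,j$ is a pair $(u,a)$ of real vectors with
$$u_0=0,\qquad u_q+a_i\ge x_{qi}\quad(0\le q\le j,\ i\in[d]).$$
Its *equality graph* joins $q$ to $i$ when equality holds. Such an edge implies $x_q\in S_i(a)$, so this graph is a forest. When it is connected, we root it at $0$ and call it a *tree*, with apex $a$. A tree determines its potential. Outside Algorithm 1 and its analysis, trees contain all of $0,\dots,n$.

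In a forest whose components are rooted at points, each sector $i$ has a parent $p_i$ and a set of children $C_i$. The sector is *tight* if $C_i$ is admissible and $C_i\cup\{p_i\}$ is not. Sets containing $0$ count as inadmissible. A forest is tight if all its sectors are.

An *obstruction* is a tight connected subgraph of an equality graph, rooted at a point and avoiding $0$, that contains every neighbor in $H$ of each of its points.

**Computing the Least Apex.** Algorithm 1 adapts the Hungarian method [14], in its ascending-price form [7], to an arbitrary rule. Pivoting between trees also underlies the tropical simplex methods of [1, 15].

**Algorithm 1** Hungarian Method for a Rule

Start with $a=b$ and $u_0=0$, and let $\Theta$ be the star centered at $0$. For $j=1,\dots,n$, choose $u_j>\max_i(x_{ji}-a_i)$, let $F$ be $\Theta$ with the isolated point $j$ added, and repeat:

1. Let $B$ be the component of $j$ in $F$, rooted at $j$. If no edge of $H$ joins a point of $B$ to a sector outside $B$, **return** $B$.
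2. Let $\delta$ be the least slack $u_q+a_i-x_{qi}$ of such an edge. Add $\delta$ to $a_i$ for the sectors of $B$, and subtract it from $u_q$ for the points of $B$. Let $\Theta$ be the new equality graph, rooted at $0$.
3. On the path from $0$ to $j$ in $\Theta$, find the first sector $i$ whose set of children is inadmissible. If there is none, go to the next $j$. Otherwise let $F$ be $\Theta$ minus the edge $(p_i,i)$.

After the last point, **return** $\Theta$.

**From Words to Labelings.** For finite data and the floor (2), Algorithm 2 computes the bijection of Theorem 1. Labels are read modulo $K$, and each $C_i$ is listed in increasing order.

**Algorithm 2** Decoding a Word

1. Cut the word into blocks $w^1,\dots,w^\kappa$, where $\kappa\le d$. Let $f_i$ be the first letter of $w^i$ and $m_i$ its length. Set $m_i=0$ for $i>\kappa$.
2. Run Algorithm 1 with capacities $m_1,\dots,m_d$.
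3. Label $C_\kappa$ by $w^\kappa$. Then, in order of increasing depth, label each $C_i$ with $i<\kappa$ by $w^i$, adding $y_{p_i}-f_{i+1}$ to every letter.

Applied to a uniform word with at most $d$ runs, it samples a separable labeling exactly uniformly, without solving any game.

## 5 Tropical Polynomials and Maximum Classes

**Polynomial Classifiers.** Fix a set $A$ of $d$ exponent vectors. A tropical polynomial classifier attaches a coefficient $a_\alpha$ and a label to each $\alpha\in A$. On input $z$, it predicts the label of the monomial maximizing $\langle\alpha,z\rangle-a_\alpha$, with ties broken in a fixed order. For inputs on a line, it realizes exactly the words with at most $d$ runs. Almost all inputs in any dimension turn out to give the same count.

**The DS Dimension.** A *pseudo-cube* is a nonempty set of labelings in which, for each member and each point, some member differs from it at that point only. The *DS dimension* [6] of a class is the largest number of points on which its labelings contain a pseudo-cube. It governs multi-class sample complexity [16].

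Hanneke, Meng, Moran and Shaeiri [13] proved that a subset of $[K]^n$ of DS dimension $D$ has at most $\sum_{s\le D}\binom ns(K-1)^s$ elements, a bound attained by Hamming balls. They proposed a study of the *maximum* classes, those attaining equality. Tropical classifiers supply a geometric family.

**Corollary 2.** *Let $K\ge2$ and $|A|=d$. Tropical polynomial classifiers with exponents $A$ have DS dimension $d$. On almost every $n$-tuple of inputs, the number of labelings they realize is (4). If $n\ge d$, those with a prescribed label at the first input form a maximum class of DS dimension $d-1$ on the other $n-1$ inputs.*

## 6 Connection to Classical SVMs

Dequantization replaces $x_j$ by $\hat x_j=(e^{\beta x_{ji}})_{i\in[d]}$. It gives a classical meaning to the last operator, $T_{K-1}=\min_kT^k$. The *tropical cone* of a class is the set of vectors $\max_j(\lambda_j+x_j)$, with $\lambda_j\in\mathbb T$ and $j$ ranging over the class.

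**Proposition 3.** *For data in general position and all sufficiently large $\beta$, the following are equivalent for each labeling:*

*(a) $\rho(T_{K-1})\ge0$.*

*(b) The tropical cones of the $K$ classes share a vector other than $(-\infty,\dots,-\infty)$.*

*(c) The ordinary cones of the $K$ dequantized classes share a nonzero vector.*

The equivalence of (a) and (b) is a form of the separation theorem of Gaubert and Sergeev [12], and the passage from (c) to (b) appears in [11]. For $K=2$, the proposition identifies tropical and classical separability. Theorem 1 then reduces to Cover's formula and to Zaslavsky's count $\pi_H(1)$.

A partition into $K$ parts satisfying (b) is a *tropical Tverberg partition*.

**Corollary 4.** *Let $n=d(K-1)+1+e$ with $e\ge0$. Finite data in general position have exactly*
$$((K-1)!)^{d-1}\,[z^e]\,\frac{1}{(1-Kz)\prod_{s=1}^{K-1}(1-sz)^d} \tag{5}$$
*unordered tropical Tverberg partitions into $K$ parts. Arbitrary data have at least this many.*

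For $e=0$, the lower bound is Theorem 12 of [11], whose proof also colors the points sector by sector. By Proposition 3, every finite generic configuration also yields $n$ points of an ordinary $(d-1)$-simplex whose classical Tverberg partitions are counted by (5). Particular families with this count were found for $e=0$ in [4, 18].

## 7 Discussion and Future Work

For generic data, the number of labelings a tropical SVM separates depends only on the number of classes and on a matroid. We leave two questions open. Can one define $K$-class separation for an arbitrary real hyperplane arrangement so that its Poincaré polynomial still gives the count? And is there a useful transport inequality for a prescribed positive margin? In that setting the incidence graphs acquire cycles, and our independence argument fails.

## A Proof of Theorem 1 (Counting Separable Labelings)

**Lemma 5.** *Let $v,a\in\mathbb R^d$, and let $i$ maximize $v_i-a_i$ over a set $I\subseteq[d]$. If $x\in S_i(v)$ has all its finite coordinates in $I$, then $x\in S_i(a)$.*

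*Proof.* For $h\in I$, add the inequalities $x_i-v_i\ge x_h-v_h$ and $v_i-a_i\ge v_h-a_h$. □

**Lemma 6.** *The apex $v$ of a tight tree is the least apex of the rule. A rule has at most one tight tree.*

*Proof.* Set $a_i=v_i+\varepsilon\,\mathrm{depth}(i)$. At $v$, the sectors containing a data point are its neighbors in the tree, and its parent has smaller depth than the others. So for small $\varepsilon>0$, the data points in $S_i(a)$ are exactly those of $C_i$. Thus $a$ is feasible, and $a>v\ge b$.

Conversely, let $a>b$ be feasible, and let $i$ maximize $v_i-a_i$. If $v_i\ge a_i$, then $v_i>b_i$, so $p_i\ne0$. Lemma 5 then puts the inadmissible set $C_i\cup\{p_i\}$ in $S_i(a)$, a contradiction. Hence $a>v$, and $v$ is the least apex.

Finally, $v$ determines the tree, because $u_q=\max_i(x_{qi}-v_i)$. □

**Lemma 7.** *Algorithm 1 terminates and returns a tight tree or an obstruction. A rule with an obstruction has no feasible apex.*

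*Proof.* We maintain the following invariant at step 1. The forest $F$ is tight and has two components, rooted at $0$ and $j$. Its edges are equalities, and any other equality joins a point outside $B$ to a sector of $B$. This holds when $j$ is inserted, provided the previous tree is tight, as the initial star is.

By the invariant, a component returned in step 1 is an obstruction, and $\delta>0$ in step 2. The update preserves all inequalities and all edges of $F$, and destroys any other old equality. It creates an edge $(q,h)$ from a point of $B$ to a sector outside $B$. It creates only one, since equality graphs are forests. Thus $\Theta=F+(q,h)$ is a tree.

Let $P$ be the path from $0$ to $j$ in $\Theta$. It passes through $h$ and then $q$. Every sector has an inadmissible neighborhood in $\Theta$, since it had one in $F$. Sectors off $P$, or on $P$ before $h$, have the same children in $\Theta$ as in $F$. So if step 3 finds no sector, $\Theta$ is tight.

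Otherwise the sector $i$ it finds is $h$ or comes after $h$. The new forest $F'$, rooted at $0$ and $j$, is tight for the following reasons.

- A sector off $P$ or before $i$ has the same parent and children as in $\Theta$, and these children are admissible.
- A sector after $i$ has the same parent and children as in $F$.
- The neighborhood of $i$ in $F'$ is its set of children in $\Theta$, which is inadmissible. Its children in $F'$ are its neighbors off $P$, all of which were its children in $F$.

The deleted edge joins a point in the component of $0$ to a sector in the component of $j$. The invariant is therefore restored. Each iteration decreases $u_j$, and a tree determines its potential. So no tree repeats, and the algorithm terminates.

Finally, let $B$ be an obstruction with potential $(u,v)$, and let $a$ be any apex. The set $I$ of sectors of $B$ is nonempty, since the root has a finite coordinate. By Lemma 5, some $i\in I$ has all its neighbors in $B$ inside $S_i(a)$. Hence $a$ is not feasible. □

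**Lemma 8.** *A capacity rule has a feasible apex if and only if $H$ has an assignment with these capacities. On such a rule, Algorithm 1 uses $O(n^2d^2)$ operations.*

*Proof.* A feasible apex gives an assignment, by sending each point to a sector containing it. If there is no feasible apex, Lemmas 6 and 7 give an obstruction $B$. Tightness means $|C_i|=L_i$ for its sectors. So $B$ has $1+\sum_{i\in B}L_i$ points, whose neighbors in $H$ all lie in $B$, and no assignment exists.

In the notation of the previous proof, every sector other than $h$ has equally many children in $\Theta$ and in $F$. Step 3 can therefore select only $h$, and then $B$ gains a sector and loses none. Each point thus needs at most $d+1$ iterations, of cost $O(nd)$ each. □

**Lemma 9.** *Fix a tree and put $m_i=|C_i|$. Under either the random label rule or the random capacity rule, it is tight with probability*
$$\prod_{i:\,p_i=0}\Pr[L\ge m_i]\prod_{i:\,p_i\ne0}\Pr[L=m_i].$$

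*Proof.* For capacities, this is the definition of tightness together with independence.

For labels, note that the sets $C_i$ partition $[n]$. Reveal their labels in order of the depth of $i$. If $p_i=0$, sector $i$ is tight when $m_i$ fresh labels take at most $\ell$ values. This has conditional probability $\Pr[L\ge m_i]$.

If $p_i\ne0$, the label $y_{p_i}$ is already known. The sector is tight when the fresh labels take exactly $\ell$ values, none equal to $y_{p_i}$. By symmetry, this conditional probability is the same for all values of $y_{p_i}$. It therefore equals its average over a uniform value, which is $\Pr[L=m_i]$. □

The first assertion of the next lemma is a form of the known bijection between cells and degree vectors [9, 17].

**Lemma 10.** *Take finite data and the floor (2). For each $m\in\mathbb Z_{\ge0}^d$ with sum $n$, exactly one tree has $|C_i|=m_i$ for all $i$. If $\kappa$ is the last index with $m_\kappa>0$, then $p_i=0$ in this tree exactly when $i\ge\kappa$.*

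*Proof.* Since $\sum_i|C_i|=n$, a tree has these sizes if and only if it is tight for the capacities $m$. An assignment with these capacities exists, so Lemmas 6–8 give existence and uniqueness.

Let $v$ be the apex. Some sector $g$ with $p_g=0$ has a child, and $v_g=b_g$. That child lies in $S_g(v)$, so $v_i\ge b_g-R$ for all $i$. For $i<g$, this gives $v_i>b_i$ and hence $p_i\ne0$. For $i>g$, we have $v_i\ge b_i>v_g+R$, so $S_i(v)$ contains no data point. Then $m_i=0$ and $p_i=0$. Thus $g=\kappa$. □

*Proof of Theorem 1.* **Part 1 (Transport Principle).** By Lemmas 6 and 7, a rule with a feasible apex has exactly one tight tree, whose apex is the least apex. Any other rule has none. There are finitely many trees, and they do not depend on the rule. Lemma 9 therefore gives the identity in distribution, and Lemma 8 gives the statement about assignments.

**Part 2 (Finite Data).** Here $H$ is complete, so an assignment exists exactly when $\sum_iL_i\ge n$.

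Group the $\ell$-separable labelings by their tight tree, using the floor (2). A tight sector with $p_i\ne0$ has at least one child. By Lemma 10, the groups are therefore indexed by sequences of positive integers $m_1,\dots,m_\kappa$ with sum $n$ and $\kappa\le d$. The group of $m$ is defined by
$$|y(C_\kappa)|\le\ell,\qquad |y(C_i)|=\ell\ \text{ and }\ y_{p_i}\notin y(C_i)\quad(i<\kappa).$$

The words with block lengths $m$ are defined by the same conditions, with $w^i$ in place of $y|_{C_i}$ and $f_{i+1}$ in place of $y_{p_i}$. The shifts in Algorithm 2 carry one set of conditions to the other. They are invertible, since from $y$ we recover $w^\kappa,w^{\kappa-1},\dots,w^1$ in turn. This proves the bijection, and Lemma 8 bounds its cost. There are $K\binom{n-1}{s}(K-1)^s$ words with $s+1$ runs, which gives (4).

**Part 3 (Arbitrary Support).** By part 1, the number of separable labelings is a function $N_H(K)$ of $H$ and $K$ alone. Put $D_H(K)=N_H(K)-\pi_H(K-1)$.

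We first show that $D_H(2)=0$. Choose data with support $H$ whose finite entries are linearly independent over $\mathbb Q$. For large $\beta$, the vectors $\hat x_j$ with $j\in J$ have rank $r(J)$, because every minor whose support has a perfect matching has a single dominant term.

We now use Proposition 3, whose proof relies only on Lemmas 6 and 7. Together with Gordan's alternative, it shows that $y\in\{\pm1\}^n$ is separable exactly when some $w\in\mathbb R^d$ satisfies $y_j\langle\hat x_j,w\rangle>0$ for all $j$. Zaslavsky's theorem [20] states that a family of nonzero vectors has $\sum_J(-1)^{|J|-\operatorname{rank}J}$ such sign patterns. This sum is $\pi_H(1)$.

Next, let $c_s$ count the positive integer vectors of sum $n+s$ that, taken as capacities, admit an assignment. For $\ell=1$ we have $\Pr[L=m]=(K-1)K^{-m}$ for $m\ge1$. So part 1 gives
$$N_H(K)=(K-1)^d\sum_{s\ge0}c_sK^{-s}.$$

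Let $H^+$ be $H$ with one more point, adjacent to all sectors. Capacities suffice for $H^+$ exactly when they suffice for $H$ and sum to at least $n+1$. Passing to $H^+$ thus replaces $c_s$ by $c_{s+1}$, and
$$N_{H^+}(K)=K\big(N_H(K)-c_0(K-1)^d\big).$$

Adding the new point to $J$ changes its rank to $\min(r(J)+1,d)$. Pairing each $J$ with this enlargement gives
$$\pi_{H^+}(t)=(1+t)\big(\pi_H(t)-\mu t^d\big),$$
where $\mu$ is the coefficient of $t^d$ in $\pi_H$. Therefore
$$D_{H^+}(K)=K\big(D_H(K)-(c_0-\mu)(K-1)^d\big).$$

Setting $K=2$ shows that $c_0=\mu$ for every support. If $H_m$ is obtained by adding $m$ such points, it follows that $D_{H_m}(K)=K^mD_H(K)$.

On the other hand, $D_{H_m}(K)=O(m^{d-1})$ as $m\to\infty$. Indeed, by part 1, $N_{H_m}(K)$ is at most the count (4) for $n+m$ points. Also, since $\sum_J(-1)^{|J|}=0$,
$$\pi_{H_m}(t)=\sum_J(-1)^{|J|}\big((-t)^{r(J)}-(-t)^d\big),$$
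and only sets with fewer than $d$ new points contribute. Since $K\ge2$, we conclude that $D_H(K)=0$.

**Degenerate Data.** At a fixed apex, a sufficiently small perturbation of the finite entries puts no point in a new sector. There are finitely many labelings, so we can reach general position while keeping every $\ell$-separable labeling $\ell$-separable. This gives the upper bounds. □

## B Proofs for Sections 5 and 6

*Proof of Corollary 2.* Put $x_{j\alpha}=\langle\alpha,z_j\rangle$. A small perturbation of the coefficients reproduces the tie-breaking order, so the realized labelings are exactly the separable ones. Each equation (1) is a nontrivial linear condition on the inputs, because the exponents are distinct. General position therefore holds almost everywhere, and (4) applies. For $n=d$ it equals $K^d$, so the DS dimension is at least $d$.

Now take any $d+1$ points of $\mathbb R^d$. Perturbing them into general position only enlarges the set of separable labelings. With unit capacities, Algorithm 1 returns an obstruction. It contains all $d$ sectors, each with two neighbors, so it defines a spanning tree $\Gamma$ on the $d+1$ points. It is also an obstruction for the label rule, with $\ell=1$, of every proper coloring of $\Gamma$. Hence no proper coloring is separable.

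Every pseudo-cube, however, contains a proper coloring. Root $\Gamma$, start from any member, and visit the other vertices from the root downwards. Whenever a vertex has the label of its parent, move to a member that differs only at that vertex. So the DS dimension is at most $d$.

This procedure never changes the label of the root. Rooting at the first input shows that the class with a prescribed label there has DS dimension at most $d-1$. By symmetry, its size is (4) divided by $K$. This is the bound of [13] for $n-1$ points and dimension $d-1$. □

*Proof of Proposition 3.* Suppose (a) fails. Take an apex $a$ each of whose sectors misses some class.

If $z$ were a common vector as in (b), choose $i$ with $z\in S_i(a)$. Each class has a point with $\lambda_j+x_j\le z$ and equality in coordinate $i$. That point lies in $S_i(a)$, a contradiction.

For (c), multiply coordinate $i$ by $e^{-\beta a_i}$, and scale each $\hat x_j$ to have largest entry $1$. Entries with $x_j\notin S_i(a)$ are then at most $e^{-\beta\gamma}$, for a fixed $\gamma>0$. Let $z_i$ be the largest entry of a common nonzero vector $z$. Expand $z$ over a class missing from $S_i(a)$. Each coefficient is at most $z_i$, so $z_i\le ne^{-\beta\gamma}z_i$. This is false for large $\beta$.

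Suppose now that (a) holds. Lemmas 6 and 7 give an obstruction $B$, with potential $(u,v)$. By tightness, the children of each sector $i$ of $B$ carry exactly the $K-1$ labels other than $y_{p_i}$. For every class, the maximum of $x_q-u_q$ over its points in $B$ therefore equals $v$ on the sectors of $B$ and $-\infty$ elsewhere. This proves (b).

For (c), rescale the points of $B$ and the coordinates so that the entries become $e^{\beta(x_{qi}-u_q-v_i)}$. These vanish outside the sectors of $B$. As $\beta\to\infty$, they tend to $1$ on the edges of $B$ and to $0$ elsewhere, since the equality graph has no cycle.

Give the root weight $1$. For each sector $i$ of $B$ and each $k\ne y_{p_i}$, give the children of $i$ with label $k$ a common unknown weight $c_{ik}$. Require the weighted sums of classes $k$ and $y_{p_i}$ to agree in coordinate $i$. This is a square linear system. In the limit, it says that a positive multiple of $c_{ik}$ equals the weight of $p_i$. The limiting system is triangular and invertible, and its solution is positive. So the system has a positive solution for large $\beta$. The $K$ weighted sums are then equal and nonzero. □

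*Proof of Corollary 4.* Take $\ell=K-1$. By Theorem 1 and Proposition 3, the number of ordered Tverberg partitions is $K^n\Pr[L_1+\dots+L_d<n]$. By (3), the generating function of these numbers is
$$\frac{Kz}{1-Kz}\Big(\mathbb E\,(Kz)^L\Big)^d=\frac{Kz}{1-Kz}\prod_{s=1}^{K-1}\left(\frac{(K-s)z}{1-sz}\right)^d.$$
All parts are nonempty, so dividing the coefficient of $z^n$ by $K!$ gives (5).

Arbitrary data are a limit of finite data in general position. Pass to a subsequence along which the set of Tverberg partitions is constant. Normalize the points and the common vectors to have largest coordinate $0$. All coefficients $\lambda_j$ then lie in the compact interval $[-\infty,0]$, so each of these partitions remains a Tverberg partition in the limit. □
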